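\documentclass{article}

\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{A short convergence proof for the blended Anderson / NGMRES acceleration of the Navier-Stokes Picard iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The method AAg extrapolates as Anderson acceleration does, but chooses its coefficients from true nonlinear residuals, as nonlinear GMRES does. He and Rebholz proved that, for the Picard iteration for the steady Navier-Stokes equations with small data, a step of AAg with bounded coefficients multiplies the Picard rate by the gain of the least-squares problem, up to terms quadratic in the residuals. We give a short, self-contained proof under the same hypotheses. It consists of one inequality for the Oseen operator and the classical formula for a variance in terms of pairwise differences. The resulting estimate is two-sided, and at depth $m$ the factor $4(m+1)m^3$ in the quadratic terms is replaced by $2m$.
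\end{abstract}

\section{Introduction}

Anderson acceleration (AA) \cite{Anderson65} and nonlinear GMRES (NGMRES) \cite{WO97} are widely used to speed up a fixed point iteration $u\mapsto q(u)$ for a nonlinear equation $g(u)=0$. Both form an affine combination of stored vectors, with coefficients taken from a small least-squares problem.

This note concerns a blend of the two, called AAg, which was introduced by He \cite{He26}. Its next iterate is $\sum_j\alpha_j\tilde u_j$, where the $\tilde u_j$ are the last $m+1$ outputs of $q$ and the $\alpha_j$ minimize $\|\sum_j\alpha_jg(\tilde u_j)\|$ subject to $\sum_j\alpha_j=1$ (Algorithm \ref{alg:AAg}). He and Rebholz \cite{HR26b} analyzed AAg when $q$ is the Picard iteration for the steady Navier-Stokes equations (NSE) and the minimization uses the dual norm $\|\cdot\|_{V'}$. Their main result \cite[Theorem 3.2]{HR26b} assumes the small data condition $\kappa<1$ and a coefficient bound $|\alpha_j|\le\bar\alpha$, and states that for $k>m>1$,
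\begin{equation}\label{HRbound}
\|g(u_{k+1})\|_{V'}\le\min\{\theta_{k+1}\kappa,\gamma_{k+1}\}\|g(u_k)\|_{V'}
+4(m+1)m^3\frac{M\bar\alpha^2\kappa^2}{\nu^2(1-\kappa)^2}\sum_{i=0}^m\|g(u_{k-i})\|_{V'}^2 .
\end{equation}
Here $\theta_{k+1}\le1$ is the gain of the least-squares problem and $\gamma_{k+1}$ is the rate that it predicts; all notation is defined below. Our purpose is to prove \eqref{HRbound} more simply.

For AA, local convergence with bounded coefficients was proved by Toth and Kelley \cite{TK15}, and one-step bounds involving the gain were developed in \cite{PRX19,EPRX20,PR21}. Chupin et al.\ \cite{CDLS21} gave a local theory for related methods in which the minimized residual need not be the fixed point residual.

The arguments closest to ours are in \cite{HR26b} and in two papers on NGMRES \cite{HR26a,HRX26}. At general depth, \cite{HR26a,HR26b} expand the new residual in differences of consecutive iterates and regroup the result through long chains of identities. The proof of \eqref{HRbound} then uses four estimates: a bound on $q(v)-v$, a bound on $g(q(v))$, a Lipschitz bound for $q$, and a bound on distances by residuals. He, Rebholz and Xiao \cite[Theorem 3.8]{HRX26} treat NGMRES for a general smooth $g$. They bound the remainder by squared pairwise distances, using integral Taylor formulas and a symmetrization \cite[(3.7)]{HRX26}, and estimate those distances by telescoping. Their theorem is not about AAg and does not specify its constant, but its remainder bound applies to any affine combination, and the use of pairwise distances in this setting should be credited to them.

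The present proof has two steps. First, a single inequality for the Oseen operator takes the place of the four estimates, and it compares any two Picard outputs directly (Lemma \ref{lem:picard}). Second, because $g$ is quadratic, the remainder is exactly a weighted variance, which is computed in one line (Lemma \ref{lem:var}). There is no telescoping, no Taylor integral and no separate base case. Under the same hypotheses, we obtain a two-sided form of \eqref{HRbound} with $2m$ in place of $4(m+1)m^3$.

The ingredients themselves are familiar. The first conclusion of Lemma \ref{lem:picard} is in \cite[Lemma 2.1]{HR26a}. The second is the estimate behind the classical uniqueness proof for small data \cite{GR86,Temam}. The inequality from which we read off both has the form of the tangential cone condition of \cite{HNS95}. The variance formula is classical; it is applied to the Hartree-Fock energy in the EDIIS method \cite{KSC02}, and its two-point case appears for the NSE in \cite{HR26a,HR26b}. Our contribution is to show that these elementary facts are all that \eqref{HRbound} requires.

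Section \ref{sec:prelim} fixes notation, section \ref{sec:analysis} contains the proof and a consequence for depth one, and section \ref{sec:con} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be a domain. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $(\cdot,\cdot)$ for the $L^2$ inner product and for dual pairings. Set
\[
V=\{v\in H_0^1(\Omega)^d:\nabla\cdot v=0\},\qquad
\|\phi\|_{V'}=\sup_{0\ne\chi\in V}\frac{(\phi,\chi)}{\|\nabla\chi\|}.
\]
The norm $\|\cdot\|_{-1}$ of $H^{-1}(\Omega)^d$ is the same supremum taken over $H_0^1(\Omega)^d$, so $\|\phi\|_{V'}\le\|\phi\|_{-1}$.

As in \cite{HR26b}, we take $V$ to be a Hilbert space with norm $\|\nabla\cdot\|$ on which, for some constant $M$,
\begin{equation}\label{b}
(v\cdot\nabla w,w)=0,\qquad
\|v\cdot\nabla w\|_{V'}\le M\|\nabla v\|\|\nabla w\|\qquad\forall v,w\in V.
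\end{equation}
These standard properties hold on every bounded Lipschitz domain \cite{GR86,Temam}. Apart from the Lax-Milgram theorem, they are the only results we quote in the proof.

\subsection{NSE preliminaries}

Given a viscosity $\nu>0$ and a forcing $f\in H^{-1}(\Omega)^d$, the steady NSE with no-slip boundary conditions read
\[
-\nu\Delta u+u\cdot\nabla u+\nabla p=f,\qquad \nabla\cdot u=0,\qquad u|_{\partial\Omega}=0.
\]
Their weak form is $g(u)=0$, where $g:V\to V'$ is the nonlinear residual
\[
(g(v),\chi)=\nu(\nabla v,\nabla\chi)+(v\cdot\nabla v,\chi)-(f,\chi)\qquad\forall\chi\in V.
\]
The size of the data is measured by $\kappa:=M\nu^{-2}\|f\|_{-1}$.

\subsection{Picard and nonlinear residual preliminaries}

For $v\in V$, let $A_v:V\to V'$ be the Oseen operator,
\[
(A_vz,\chi)=\nu(\nabla z,\nabla\chi)+(v\cdot\nabla z,\chi).
\]
By \eqref{b}, $A_v$ is bounded and $(A_vz,z)=\nu\|\nabla z\|^2$. Hence $A_v$ is invertible by Lax-Milgram, and
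\begin{equation}\label{coercive}
\nu\|\nabla z\|\le\|A_vz\|_{V'}\qquad\forall z\in V.
\end{equation}
The residual and the Picard map are
\[
g(v)=A_vv-f,\qquad q(v)=A_v^{-1}f.
\]
Taking $z=q(v)$ in \eqref{coercive} gives $\nu\|\nabla q(v)\|\le\|f\|_{-1}$, and so
\begin{equation}\label{qbound}
M\|\nabla q(v)\|\le\kappa\nu\qquad\forall v\in V.
\end{equation}

\section{Convergence analysis of AAg}\label{sec:analysis}

We state the method in constrained form. The dependence of the coefficients on the step is suppressed.

\begin{algorithm}[H]
\caption{AAg($m$) for the NSE Picard iteration \cite{He26,HR26b}}\label{alg:AAg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $u_0\in V$ and an integer $m\ge0$
\FOR{$k=0,1,\dots$}
\STATE set $\tilde u_{k+1}=q(u_k)$, $m_k=\min\{k,m\}$ and $J_k=\{k-m_k+1,\dots,k+1\}$
\STATE choose real numbers $(\alpha_j)_{j\in J_k}$ with sum $1$ that minimize $\big\|\sum_{j\in J_k}\alpha_jg(\tilde u_j)\big\|_{V'}$
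\STATE set $u_{k+1}=\sum_{j\in J_k}\alpha_j\tilde u_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $r_{k+1}=\sum_{j\in J_k}\alpha_jg(\tilde u_j)$ for the least-squares residual. The gain and the predicted rate are
\[
\theta_{k+1}=\frac{\|r_{k+1}\|_{V'}}{\|g(\tilde u_{k+1})\|_{V'}},\qquad
\gamma_{k+1}=\frac{\|r_{k+1}\|_{V'}}{\|g(u_k)\|_{V'}}.
\]
Minimality gives $\|r_{k+1}\|_{V'}\le\|g(\tilde u_{k+1})\|_{V'}$, so $\theta_{k+1}\le1$. If either denominator vanishes, then $g(\tilde u_{k+1})=0$ and $r_{k+1}=0$, and we set both ratios to zero.

The first lemma contains what we need about the Picard map.

\begin{lemma}\label{lem:picard}
For all $v\in V$ and all $w$ in the range of $q$,
\begin{align}
\|g(q(v))\|_{V'}&\le\kappa\|g(v)\|_{V'},\label{contract}\\
\nu(1-\kappa)\|\nabla(v-w)\|&\le\|g(v)-g(w)\|_{V'}\qquad\text{if }\kappa<1.\label{stable}
\end{align}
\end{lemma}

\begin{proof}
Since $g(v)-g(w)-A_v(v-w)=(A_v-A_w)w=(v-w)\cdot\nabla w$, the bounds \eqref{b}, \eqref{qbound} and \eqref{coercive} give
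\begin{equation}\label{key}
\|g(v)-g(w)-A_v(v-w)\|_{V'}\le\kappa\nu\|\nabla(v-w)\|\le\kappa\|A_v(v-w)\|_{V'}.
\end{equation}
For $w=q(v)$ we have $A_v(v-w)=g(v)$, and \eqref{key} becomes \eqref{contract}. For general $w$, \eqref{key} yields $(1-\kappa)\|A_v(v-w)\|_{V'}\le\|g(v)-g(w)\|_{V'}$, and \eqref{stable} follows from \eqref{coercive}.
\end{proof}

The second lemma contains what we need about the extrapolation. Sums run over $J_k$ from now on.

\begin{lemma}\label{lem:var}
In $V'$,
\begin{equation}\label{var}
r_{k+1}-g(u_{k+1})=\sum_{i<j}\alpha_i\alpha_j\,(\tilde u_i-\tilde u_j)\cdot\nabla(\tilde u_i-\tilde u_j).
\end{equation}
\end{lemma}

\begin{proof}
Because $\sum_j\alpha_j=1$, the affine part of $g$ cancels from the left side, and
\[
r_{k+1}-g(u_{k+1})
=\sum_j\alpha_j\,\tilde u_j\cdot\nabla\tilde u_j-u_{k+1}\cdot\nabla u_{k+1}
=\frac12\sum_{i,j}\alpha_i\alpha_j\,(\tilde u_i-\tilde u_j)\cdot\nabla(\tilde u_i-\tilde u_j).
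\]
To check the last equality, multiply out the product on the right. The terms in $\tilde u_i\cdot\nabla\tilde u_i$ and in $\tilde u_j\cdot\nabla\tilde u_j$ each sum to $\sum_j\alpha_j\tilde u_j\cdot\nabla\tilde u_j$, and the two mixed terms each sum to $-u_{k+1}\cdot\nabla u_{k+1}$.
\end{proof}

\subsection{AAg convergence for general $m$}

\begin{theorem}\label{thm:main}
Let $\kappa<1$, $m\ge0$ and $k\ge0$. Suppose that the coefficients at step $k$ of Algorithm \ref{alg:AAg} satisfy $|\alpha_j|\le\bar\alpha$ for all $j\in J_k$. Then $\gamma_{k+1}=\min\{\theta_{k+1}\kappa,\gamma_{k+1}\}$, and
\begin{equation}\label{main}
\Big|\,\|g(u_{k+1})\|_{V'}-\gamma_{k+1}\|g(u_k)\|_{V'}\Big|
\le 2m_k\frac{M\bar\alpha^2\kappa^2}{\nu^2(1-\kappa)^2}\sum_{i=0}^{m_k}\|g(u_{k-i})\|_{V'}^2 .
\end{equation}
In particular, \eqref{HRbound} holds for $k>m>1$.
\end{theorem}

\begin{remark}
For $k\ge m\ge1$, the quadratic terms in \eqref{main} are smaller than those in \eqref{HRbound} by the factor $2m^2(m+1)$. The case $m=1$ gives \cite[Theorem 3.1]{HR26b}, once the factor $M$, which is omitted there when the convection term is bounded, is restored.
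\end{remark}

\begin{remark}
The adaptive depth rule of \cite{HR26b} compares $\gamma_{k+1}$ with the observed ratio $\|g(u_{k+1})\|_{V'}/\|g(u_k)\|_{V'}$. Dividing \eqref{main} by $\|g(u_k)\|_{V'}$ bounds the absolute value of their difference. The proof below allows any choice of $m_k\in\{0,\dots,k\}$, so it also covers varying depths.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{contract}, $\gamma_{k+1}\le\theta_{k+1}\kappa$. Since $\gamma_{k+1}\|g(u_k)\|_{V'}=\|r_{k+1}\|_{V'}$, the left side of \eqref{main} is at most $\|r_{k+1}-g(u_{k+1})\|_{V'}$. Every $\tilde u_j$ is in the range of $q$, so \eqref{var}, \eqref{b} and \eqref{stable} give
\begin{equation}\label{pair}
\|r_{k+1}-g(u_{k+1})\|_{V'}
\le\frac{M}{\nu^2(1-\kappa)^2}\sum_{i<j}|\alpha_i\alpha_j|\,\|g(\tilde u_i)-g(\tilde u_j)\|_{V'}^2 .
\end{equation}
By \eqref{contract}, each summand is at most $2\bar\alpha^2\kappa^2\big(\|g(u_{i-1})\|_{V'}^2+\|g(u_{j-1})\|_{V'}^2\big)$. Each index of $J_k$ belongs to exactly $m_k$ pairs, and \eqref{main} follows.
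\end{proof}

\subsection{AAg convergence for $m=1$}

The proof of the main theorem is complete. We add one by-product of \eqref{pair}: at depth one, the coefficient bound can be dropped. The device is the orthogonality of the least-squares residual, which serves the same purpose for AA in \cite{TK15,EPRX20}.

\begin{corollary}\label{cor:one}
Let $\kappa<1$, $m=1$ and $k\ge1$. Then, with no assumption on the size of the coefficients,
\[
\Big|\,\|g(u_{k+1})\|_{V'}-\gamma_{k+1}\|g(u_k)\|_{V'}\Big|
\le\frac{M\kappa^2\sqrt{1-\theta_{k+1}^2}}{\nu^2(1-\kappa)^2}\,\|g(u_k)\|_{V'}\|g(u_{k-1})\|_{V'} .
\]
\end{corollary}

\begin{proof}
Let $\delta=g(\tilde u_{k+1})-g(\tilde u_k)$, so that
\[
g(\tilde u_{k+1})=r_{k+1}+\alpha_k\delta,\qquad g(\tilde u_k)=r_{k+1}-\alpha_{k+1}\delta .
\]
By minimality, $r_{k+1}$ is orthogonal to $\delta$ in the Hilbert space $V'$. Hence
\[
|\alpha_k|\|\delta\|_{V'}=\sqrt{1-\theta_{k+1}^2}\,\|g(\tilde u_{k+1})\|_{V'},\qquad
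|\alpha_{k+1}|\|\delta\|_{V'}\le\|g(\tilde u_k)\|_{V'}.
\]
The sum in \eqref{pair}, whose derivation did not use $\bar\alpha$, is the product of these two left sides. Applying \eqref{contract} gives the result.
\end{proof}

\section{Conclusions}\label{sec:con}

The convergence theorem of He and Rebholz for AAg follows from the inequality \eqref{key} and the identity \eqref{var}. This route treats all depths together and gives a two-sided estimate whose explicit factor is linear in the depth. As in \cite{HR26b}, the result is a one-step estimate that assumes $\kappa<1$ and, for $m>1$, bounded coefficients. The small data condition enters only through \eqref{stable}, and we have not removed it. For numerical tests of AAg, including tests with $\kappa\gg1$, we refer to \cite{HR26b}.

\end{document}
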